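# Rarity compensation in sparse coding with inference in the loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural-gradient dictionary learning aims to learn rare features as quickly as common ones. For BeFOND, the Bernoulli sparse coding model of Vafaii et al. (2026), this is known for one decoder update with frozen codes and matched prior and posterior moments. Here we remove both restrictions. For incoherent overcomplete dictionaries with detectable features, we show that the coupled inference and learning dynamics move every atom toward its true value at the same rate, up to a polynomially small error. The result covers recurrent inference, a learned prior, finite minibatches, and nearly linear sparsity. For very sparse codes we identify the basin exactly. Each true atom is the center of an explicit ball, inside which learning proceeds at full speed and outside which it stalls for polynomial time. Under exact inference, an atom's average local rate equals its F1 score, up to an explicit error, for every dictionary. Compensation for a feature of frequency $\pi$ has a sharp threshold at squared atom norm $2\log(1/\pi)$.

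## 1 Introduction

The features sought by sparse autoencoders differ in frequency by orders of magnitude. Euclidean gradient descent moves each atom at a speed proportional to its frequency, so the rarest features determine the training time. Vafaii et al. (2026) address this with BeFOND, which preconditions the decoder gradient by a Fisher matrix. Their rarity-compensation theorem states that every decoder error then decays as $e^{-\eta t}$.

That theorem holds the inferred codes fixed and assumes that prior and posterior second moments agree. It measures error from the minimizer of the resulting quadratic, which need not be close to the true dictionary. During training the codes change with the decoder, and this feedback matters most for rare features. A false-positive probability that is harmless for a common feature can exceed the entire frequency of a rare one.

Here we determine when compensation survives this feedback. Sections 2 and 3 set up the problem, and Section 4 presents three results.

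**(1)** The nonlinear dynamics follow the law $e^{-\eta t}$ toward the *true* dictionary. Approximate moment matching follows as a consequence. For very sparse codes, the sample size is nearly optimal (Theorem 4.2).

**(2)** We locate the sharp boundary of the region where this law holds, and show that Euclidean learning is slower there by each feature's frequency (Theorem 4.3).

**(3)** Exact inference does not lower the threshold. Below it, the local rate is polynomially small in the frequency for every dictionary, even when the moments match exactly (Theorem 4.4).

## 2 Background and Related Work

**Notation.** For a matrix, $\|\cdot\|_c$ is the largest Euclidean column norm and $\|\cdot\|_1$ is the largest $\ell_1$ column norm. Thus $\|YZ\|_c\le\|Y\|_c\|Z\|_1$. The logistic function is $\sigma$, and $e_i$ is a coordinate vector. Limits are taken as the width $K\to\infty$, and $L=\log K$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $K$.

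**Bernoulli sparse coding.** Observations are
$$
x=\Phi_*z+\xi,\qquad z_i\sim\operatorname{Bernoulli}(\pi_i),\qquad \xi\sim\mathcal N(0,I_M),
$$
with $z_1,\dots,z_K,\xi$ independent and $0<\pi_i\le1/2$. The true atoms are the columns $\phi_i^*$ of $\Phi_*$. We write
$$
\ell_i=\log\frac{1-\pi_i}{\pi_i},\quad D=\operatorname{diag}(\pi),\quad Q(r)=\operatorname{diag}[r\odot(1-r)]+rr^\top,\quad E_*=Q(\pi).
$$

**Dictionary learning with unequal frequencies.** Vafaii et al. (2026) also bound the decoder contraction for unequal moments, again with frozen codes. Picozzi (2026) uses a related preconditioner empirically. Chen et al. (2025) prove recovery for a different autoencoder algorithm based on bias adaptation.

The closest convergence result is due to Ruetz and Schnass (2023). They analyze two alternating minimization algorithms with nonuniform supports and sparsity up to order $M/\log K$. Their data are noiseless with random signs, their guarantee is contraction by a constant factor, and their batch size scales as $\pi_{\min}^{-3}$. We treat noisy nonnegative codes, identify the trajectory and its basin, and obtain batch sizes linear in $\pi_{\min}^{-1}$. The models differ, so neither result contains the other. Comparing each update with the one obtained from the true supports is a strategy we take from their work and from Arora et al. (2015).

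**EM and missing information.** Complete-data Fisher preconditioning goes back to Titterington (1984). Its local rate is governed by the missing-information principle for EM (Dempster et al., 1977). Naim and Gildea (2012) and Li et al. (2024) show that rare mixture components slow EM. Kwon and Caramanis (2020) and Bing et al. (2025) prove fast local convergence for Gaussian mixtures, requiring squared separation at least logarithmic in the inverse smallest weight. Our model is a mixture with smallest weight at most $2^{-K}$, so those results would require squared atom norms of order $K$. We need order $\log K$.

**Sparse detection.** The level $2\log(1/\pi)$ is the known threshold for almost full support recovery in Gaussian noise (Butucea et al., 2018). We show that it also governs the speed of dictionary learning.

## 3 Inference and learning form one dynamical system

We use the dynamics of Vafaii et al. (2026) with unit noise covariance, zero bias, and no constraints on the decoder or prior.

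**Inference.** Given a decoder $\Phi$ and prior probabilities $p$, define the drive
$$
a_i(r)=\phi_i^\top x-\tfrac12\|\phi_i\|^2-\sum_{j\ne i}\phi_i^\top\phi_j\,r_j .
$$
Inference starts at $u=u_{\rm ref}=\operatorname{logit}p$. With prior weight $\beta$ and step size $h$, it takes $T$ steps
$$
u\leftarrow e^{-\beta h}u+(1-e^{-\beta h})\bigl[u_{\rm ref}+a(\sigma(u))/\beta\bigr].
$$
The reference $u_{\rm ref}$ is either fixed or periodically reset to $u$. In both cases the iterates $r^{(n)}=\sigma(u^{(n)})$ satisfy
$$
u^{(n)}=\operatorname{logit}p+\sum_{k<n}c_{nk}\,a(r^{(k)}),\qquad c_{nk}\ge0. \tag{1}
$$
The *gain* $\omega_n=\sum_kc_{nk}$ is nondecreasing in $n$. Put $\omega=\omega_T$ and $r=r^{(T)}$. A fixed reference gives $\omega=(1-e^{-\beta hT})/\beta$.

**Learning.** With brackets denoting averages over data and $E=\langle Q(r)\rangle$,
$$
\dot\Phi=\eta\bigl(\langle xr^\top\rangle-\Phi E\bigr)E_p^{-1},\qquad \dot p=\eta_0(\langle r\rangle-p), \tag{2}
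$$
where $\eta>0$ and $\eta_0\ge0$. The *prior metric* is $E_p=Q(p)$. The *rolling metric* is $E_p=\langle Q(r^{(n)})\rangle$ for some $1\le n\le T$. Euclidean learning omits $E_p^{-1}$.

In the *population flow*, brackets are expectations and inference is rerun at every instant. The *minibatch algorithm* draws $B$ fresh samples every $\Delta t$ time units. It then solves (2) with the averages and $E_p$ held fixed, which is BeFOND's exponential update.

**Assumptions.** Let $\Gamma_i$ be the segment from $\phi_i(0)$ to $\phi_i^*$. Define the sparsity and coherence by
$$
S=L+\|\pi\|_1+\|p(0)\|_1,\qquad \mu=\frac1L\max_{i\ne j}\ \max_{\phi\in\Gamma_i,\ \psi\in\Gamma_j}|\phi^\top\psi| .
$$

**(A1)** For a constant $A$, we have $M,T\le K^A$, $\omega\le A$, and $\pi_i,p_i(0)\in[K^{-A},1/2]$. On every $\Gamma_i$, $L/A\le\|\phi\|^2\le AL$.

**(A2)** Either **(a)** $\mu S\to0$, or **(b)** $\mu L\to0$ and
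$$
\sum_{j\ne i}\pi_j(\phi^\top\psi_j)^2+\Bigl|\sum_{j\ne i}q_j\,\phi^\top\psi_j\Bigr|=o(L),
$$
uniformly over $i$, $\phi\in\Gamma_i$, $\Psi\in\{\Phi(0),\Phi_*\}$ with columns $\psi_j$, and $q\in\{\pi,p(0)\}$.

For example, rotate the pairs $(\phi_i(0),\phi_i^*)$ independently and uniformly. Concentration on the sphere gives (b), with probability tending to one, whenever $M\gg L^3$ and $S=o(M/L)$.

## 4 Theoretical analyses

### 4.1 Inference: detection depends on the distance to the true atom

If feature $i$ were alone, an atom $\phi$ would receive the drive $y_i(\phi)=\phi^\top(\phi_i^*z_i+\xi)-\|\phi\|^2/2$. Our last assumption concerns only this scalar. Let $\mathcal T$ consist of the final inference step and the step used by the rolling metric, if any. Under (A2b), let $\mathcal T=\{1,\dots,T\}$.

**(A3)** For a constant $\delta>0$, all $i$, $\phi\in\Gamma_i$, $n\in\mathcal T$, and all $q$ between $p_i(0)$ and $\pi_i$,
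$$
\mathbb E\bigl|\sigma(\operatorname{logit}q+\omega_ny_i(\phi))-z_i\bigr|\le\pi_iK^{-\delta}S^{-2}.
$$

This condition can be checked geometrically. Define the possibly negative quantity
$$
R_i^2=\|\phi_i^*\|^2-2\ell_i/\omega .
$$

**Proposition 4.1 (Detection of an isolated feature).** *Assume (A1).*

1. *Fix $\omega\in(0,1)$ and $\delta_0>0$. There is $c>0$ such that, whenever $\phi\in\Gamma_i$ and $\bigl|\|\phi-\phi_i^*\|^2-R_i^2\bigr|\ge\delta_0L$,*
$$
\mathbb E\Bigl|\sigma(-\ell_i+\omega y_i(\phi))-z_i\,\mathbf 1\{\|\phi-\phi_i^*\|^2<R_i^2\}\Bigr|\le2\pi_iK^{-c}.
$$
2. *Fix $\rho<1$ and $b,\delta>0$. Suppose that $\|\phi_i(0)-\phi_i^*\|\le\rho\|\phi_i^*\|$ and $\pi_i,p_i(0)\ge K^{-b}$ for all $i$, and that $\omega_n\ge1/b$ on $\mathcal T$. Then (A3) holds once every $\|\phi_i^*\|^2\ge C(\rho,b,\delta)L$.*

Appendix A proves the proposition. It also shows that the other features change these errors by a factor of at most $K^{o(1)}$, plus a negligible additive term.

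### 4.2 Learning: rare and common atoms follow the same trajectory law

**Theorem 4.2 (Rarity compensation with inference in the loop).** *Assume (A1)–(A3). Use the rolling metric, or the prior metric with $p(0)=\pi$. For large $K$, the population flow satisfies, for all $t\ge0$,*
$$
\boxed{\ \max_i\bigl\|\phi_i(t)-\phi_i^*-e^{-\eta t}(\phi_i(0)-\phi_i^*)\bigr\|\le K^{-\delta/2}\ } \tag{3}
$$
*and $(1-K^{-\delta/2})E_p\preceq E\preceq(1+K^{-\delta/2})E_p$.*

*The minibatch algorithm, with polynomial batch size and polynomially many steps, satisfies (3) w.o.p. in either of two cases:*

1. *$B\pi_{\min}\ge K^{2\delta}S^3(K+M)$, with any step size.*
2. *$B\pi_{\min}\ge K^{2\delta}S^2(M+S^2)$ and $\eta\Delta t\le K^{-\delta}S^{-2}$, with the prior metric.*

By Proposition 4.1(2), the theorem covers sparsity $o(M/\log K)$ and incoherent initial errors of any fixed relative size below one. With the rolling metric the frequencies need not be known, and one may start from $p_i(0)=1/K$.

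When $S=K^{o(1)}$, case 2 reaches error $2K^{-\delta/2}$ from $MK^{3\delta+o(1)}/\pi_{\min}$ samples in total, and $\delta$ may be taken arbitrarily small. Estimating the rarest atom requires order $M/\pi_{\min}$ samples even if all codes and all other atoms are revealed.

**The basin of compensation.** The balls in Proposition 4.1(1) cannot be enlarged, and each atom responds to its own ball only.

**Theorem 4.3 (Sharp basin).** *Assume (A1), (A2a), and $S=K^{o(1)}$. Use the prior metric with $p\equiv\pi$ and a fixed gain $\omega\in(0,1)$. Put $\Delta_i(t)=\phi_i(t)-\phi_i^*$. Suppose $\bigl|\|\Delta_i(0)\|^2-R_i^2\bigr|\ge\delta_0L$ for all $i$ and a constant $\delta_0>0$. Let $\chi_i=\mathbf 1\{\|\Delta_i(0)\|^2<R_i^2\}$.*

*If every $\chi_i=1$, Theorem 4.2 applies for some $\delta>0$. If $\mu,\pi_{\max}\le K^{-\delta_0}$, there is $c>0$ such that the population flows satisfy, uniformly in $i$,*
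$$
\begin{aligned}
\text{Natural, any }\chi:&\quad \Delta_i(t)=e^{-\eta\chi_it}\Delta_i(0)+O(K^{-c}),&&0\le\eta t\le K^c,\\
\text{Euclidean, all }\chi_i=1:&\quad \Delta_i(t)=e^{-\eta\pi_it}\Delta_i(0)+O(K^{-c}),&&t\ge0.
\end{aligned}
$$

An atom outside its ball therefore barely moves for polynomial time, while the atoms inside theirs converge at full speed. The frequency conditions hold for Zipf laws $\pi_i\propto i^{-\alpha}$ with $0\le\alpha<1$ and a fixed mean number of active features. At $\beta=1$, longer inference takes $\omega$ toward one. The ball is then nonempty when $\|\phi_i^*\|^2$ exceeds $2\ell_i$.

### 4.3 Exact inference: the learning rate is an F1 score

Now take $p\equiv\pi$, and replace $r$ and $Q(r)$ in (2) by the exact posterior moments. At $\Phi_*$ we have $E=E_*$, so the moments match exactly. Define two quadratic forms on decoder errors:
$$
G(\Delta)=\mathbb E(\xi^\top\Delta z)^2=\|\Delta E_*^{1/2}\|_F^2,\qquad \mathcal I(\Delta)=\mathbb E\bigl(\mathbb E[\xi^\top\Delta z\mid x]\bigr)^2 .
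$$
For both $E_p=Q(\pi)$ and $E_p=E$, the linearized flow is $\dot\Delta=-\eta G^{-1}\mathcal I\Delta$ (Appendix C). For a unit vector $v$, put $\lambda_i(v)=\mathcal I(ve_i^\top)/\pi_i$. The error $ve_i^\top$ initially decays at rate $\eta\lambda_i(v)$ in the $G$-norm, and at time $t$ it retains at least the fraction $e^{-\eta\lambda_i(v)t}$. Let $\lambda_i$ be the average of $\lambda_i(v)$ over $v$.

Let $m_i=\mathbb P(z_i=1\mid x)$. The detector that samples $z_i$ from the posterior has precision, recall, and F1 score all equal to $F_i=\mathbb Em_i^2/\pi_i$.

**Theorem 4.4 (Local rates for every dictionary).** *Let $H$ be the entropy of $z$ in nats.*

1. *For every dictionary and every $i$, $\ |\lambda_i-F_i|\le(2M)^{-1/2}+2H/M$.*
2. *For every dictionary, if $\|\phi_i^*\|^2=2\vartheta\ell_i$ with $0<\vartheta<1$, then for every unit $v$,*
$$
\lambda_i(v)\le(1+2\ell_i)e^{-\gamma(\vartheta)\ell_i},\qquad
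\gamma(\vartheta)=\begin{cases}1-2\vartheta,&\vartheta\le1/3,\\ (1-\vartheta)^2/(4\vartheta),&\vartheta\ge1/3.\end{cases}
$$
*The exponent is attained as $\ell_i\to\infty$ if $\phi_i^*$ is orthogonal to the other atoms.*

3. *Suppose (A1) and (A2b) hold with $\Phi(0)=\Phi_*$, that $H=o(M)$, and that $\|\phi_i^*\|^2\ge2\ell_i+\delta_0L$ for all $i$ and a constant $\delta_0>0$. Then $\min_i\lambda_i\to1$, and all but a vanishing fraction of the $MK$ relaxation rates are $(1-o(1))\eta$.*

Since $H=O(SL)$ under (A1), parts 2 and 3 locate the threshold at $2\ell_i$ up to sparsity $o(M/\log K)$. Part 2 also shows that the frozen-code theorem cannot extend to training without some assumption on signal strength.

## 5 Conclusion and Discussion

Fisher preconditioning cancels a feature's frequency from its learning rate, but the rate still depends on how reliably the feature is detected. With reliable detection, BeFOND follows the frozen-code law to within a polynomially small distance of the true dictionary. Below the detection threshold, a power of the frequency returns, even with exact inference.

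**Limitations.** Theorems 4.2 and 4.3 are asymptotic and assume independent features and an incoherent initialization. The sharp basin is proved for $S=K^{o(1)}$. At nearly linear sparsity, the nonlinear theorem needs a larger constant in the signal strength. Stalling is proved for the prior metric with a fixed, correct prior, and we make no such claim for other metrics or priors.

### AI use statement

An AI system produced the results and text. The proofs have not been machine-checked.

## References

- S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.
- X. Bing, D. Kong, B. Li. Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237, 2025.
- C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 2018.
- S. Chen, H. Sheen, X. Xiong, T. Wang, Z. Yang. Taming polysemanticity in LLMs. arXiv:2506.14002, 2025.
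- A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- J. Kwon, C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. COLT, 2020.
- X. Li, J. Zhou, H. Wang. Gaussian mixture model with rare events. arXiv:2405.16859, 2024.
- I. Naim, D. Gildea. Convergence of the EM algorithm for Gaussian mixtures with unbalanced mixing coefficients. ICML, 2012.
- D. Picozzi. The information geometry of large language models is shared, learned, and controllable. arXiv:2609.11063, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- S. Ruetz, K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768, 2023.
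- D. M. Titterington. Recursive parameter estimation using incomplete data. *JRSS B*, 1984.
- H. Vafaii, T. Rao, et al. Inference and learning in sparse autoencoders as natural gradient flow. arXiv:2610.07389, 2026.

## Appendix A: Inference proofs

**Conventions.** Write $f\prec g$ for $f\le K^{o(1)}g$, uniformly in all indices and states. Put
$$
\varepsilon=K^{-\delta}S^{-2},\qquad \zeta=K^{-3\delta/4}/S,\qquad d=K^{-\delta/2}/S .
$$
Each of $S\varepsilon,\zeta,d$ exceeds the preceding one by a factor $K^{\delta/4}$. All integrands below have polynomially bounded second moments, and $\pi_i\varepsilon\ge K^{-O(1)}$. We may therefore discard the complement of a w.o.p. event inside an expectation.

We use Bernstein's inequality in Euclidean space (Pinelis, 1994). If $Y_k$ are independent and centered, $\|Y_k\|\le b$, and $\sum_k\mathbb E\|Y_k\|^2\le v$, then
$$
\mathbb P\Bigl(\bigl\|\textstyle\sum_kY_k\bigr\|\ge t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2v+2bt/3}\Bigr). \tag{4}
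$$

### A.1 An isolated feature

*Proof of Proposition 4.1.* For a prior $q\le1/2$ and gain $\omega'$, set
$$
\tau=-\operatorname{logit}(q)/\omega'\ge0,\qquad m=\tfrac12\bigl(\|\phi_i^*\|^2-\|\phi-\phi_i^*\|^2\bigr)-\tau .
$$
Given $z_i$, the variable $y_i(\phi)-\tau$ is Gaussian with variance $\|\phi\|^2$. Its mean is $m$ if $z_i=1$, and $-\tau-\|\phi\|^2/2$ otherwise. Let $s=\sigma(\omega'(y_i(\phi)-\tau))$. We have $1-\sigma(u)=\sigma(-u)$, and $\sigma(u)\le e^{\theta u}$ for $\theta\in[0,1]$. Hence, for $0\le\lambda\le\omega'$,
$$
\begin{aligned}
\mathbb E[s\mid z_i=0]&\le e^{-\lambda\tau-\lambda(1-\lambda)\|\phi\|^2/2},\\
\mathbb E\bigl[\,|s-\mathbf 1\{m>0\}|\bigm|z_i=1\bigr]&\le e^{-\lambda|m|+\lambda^2\|\phi\|^2/2}.
\end{aligned}
$$

In part 1, $2m=R_i^2-\|\phi-\phi_i^*\|^2$. Taking $\lambda=\omega$ in the first bound gives $\mathbb E[s(1-z_i)]\le\pi_iK^{-\omega(1-\omega)/(2A)}$. Taking $\lambda=\min\{\omega,\delta_0/(2A)\}$ makes the second bound at most $K^{-\lambda\delta_0/4}$.

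In part 2, take $\lambda=\min\{1/b,(1-\rho^2)/8\}$. On $\Gamma_i$ we have $(1-\rho)\|\phi_i^*\|\le\|\phi\|\le2\|\phi_i^*\|$ and $m\ge(1-\rho^2)\|\phi_i^*\|^2/2-b^2L$. For large $C$, therefore, $m>0$ and both bounds are below any prescribed power of $1/K$. This suffices because $S\le2K$. ∎

### A.2 Recurrent inference

Assume (A1) and (A2). Fix $\chi\in\{0,1\}^K$ and put $X=\operatorname{diag}\chi$. Choose atoms $\bar\phi_i\in\Gamma_i$ and a prior $\bar p$ on the segment from $p(0)$ to $\pi$. Under (A2b), we also require $X=I$ and that $\bar\Phi$ lie on the segment from $\Phi(0)$ to $\Phi_*$. Write $y_i=y_i(\bar\phi_i)$ and
$$
w_i^{(n)}=\bigl|\sigma(\operatorname{logit}\bar p_i+\omega_ny_i)-\chi_iz_i\bigr| .
$$
Call $(\bar\Phi,\bar p)$ an *anchor* if $\mathbb Ew_i^{(n)}\le\pi_i\varepsilon$ for all $i$ and $n\in\mathcal T$. A state $(\Phi,p)$ is *near* the anchor if
$$
\|\Phi-\bar\Phi\|_c\le d,\qquad |p_i-\bar p_i|\le\bar p_i\zeta/S\quad\text{for all }i. \tag{5}
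$$

**Lemma A.1 (Inference errors).** *At a state near an anchor, w.o.p., for all $i$ and $n\in\mathcal T$,*
$$
|r_i^{(n)}-\chi_iz_i|\prec w_i^{(n)},\qquad\|r^{(n)}-Xz\|_1\le L,\qquad\|z\|_1+\|r^{(n)}\|_1\prec S .
$$

*Proof.* **Few isolated errors occur together.** Put $\tilde w_i^{(n)}=\min\{1,K^{\delta/4}w_i^{(n)}\}$. Fix $n\in\mathcal T$ and suppress it for now. Take a set $J$ of fixed size $k$. Each $w_j$ depends only on $z_j$ and $g_j=\bar\phi_j^\top\xi/\|\bar\phi_j\|$. The Gaussian vector $(g_j)_{j\in J}$ has covariance $I+O(\mu)$. Its density relative to a standard Gaussian thus has $L^q$ norm tending to one for every fixed $q$. Hölder's inequality and $w_j\le1$ give
$$
\mathbb E\prod_{j\in J}w_j\le2\prod_{j\in J}(\pi_j\varepsilon)^{1-1/q}.
$$
Since $q$ is arbitrary, the left side is $\prec\prod_{j\in J}(\pi_j\varepsilon)$.

If $\sum_i\tilde w_i\ge k$, then
$$
k!\sum_{|J|=k}\prod_{j\in J}\tilde w_j\ge\prod_{j=0}^{k-1}\Bigl(\sum_i\tilde w_i-j\Bigr)\ge k! .
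$$
By Markov's inequality, this event has probability $\prec(K^{\delta/4}S\varepsilon)^k\le K^{-3k\delta/4}$. As $k$ is arbitrary, w.o.p.
$$
\sum_i\tilde w_i^{(n)}\le L\quad\text{for all }n\in\mathcal T. \tag{6}
$$

**The drive.** Choose $\kappa\to\infty$ with $\kappa\le L$, and with $\kappa\mu S\to0$ in case (a). By (4), $\|z\|_1\le\kappa S$ w.o.p. Hence $|v^\top x|\prec S$ w.o.p. for each fixed unit vector $v$, and $|(\phi_i-\bar\phi_i)^\top x|\prec dS$ for all $i$. The Gram entries of $\Phi$ and $\bar\Phi$ differ by $O(d\sqrt L)$. Thus every $r\in[0,1]^K$ with $\|r\|_1\le2\kappa S$ satisfies
$$
|a_i(r)-y_i-I_i(r)|\le1,\qquad I_i(r)=\sum_{j\ne i}\bar\phi_i^\top(\phi_j^*z_j-\bar\phi_jr_j).
$$

In case (a), all such $r$ have $|I_i(r)|\le3\kappa\mu SL=o(L)$.

In case (b), consider $\sum_{j\ne i}\bar\phi_i^\top\psi_jz_j$ for $\Psi\in\{\Phi(0),\Phi_*\}$. It has mean $o(L)$, variance $o(L)$, and summands $o(1)$, so by (4) it is $o(L)$ w.o.p. Convexity and (A2b) then give $I_i(z),I_i(\bar p)=o(L)$. Also $|I_i(r)-I_i(r')|\le\mu L\|r-r'\|_1$. Thus $I_i(r)=o(L)$ whenever $r=p$ or $\|r-z\|_1\le L$.

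Call $r$ *admissible* if $\|r\|_1\le2\kappa S$ in case (a), and if $r=p$ or $\|r-z\|_1\le L$ in case (b). We have found a deterministic $\iota=o(L)$ such that, w.o.p., $|a_i(r)-y_i|\le\iota$ for all $i$ and all admissible $r$.

**Induction.** The initial iterate $p$ is admissible. If all iterates before step $n$ are admissible, (1) gives
$$
|u_i^{(n)}-\operatorname{logit}\bar p_i-\omega_ny_i|\le A\iota+1 .
$$
Both $\log\sigma$ and $\log(1-\sigma)$ are 1-Lipschitz, so
$$
|r_i^{(n)}-\chi_iz_i|\le\min\{1,e^{A\iota+1}w_i^{(n)}\}\le\tilde w_i^{(n)}. \tag{7}
$$
In case (b), (6) now shows that $r^{(n)}$ is admissible. In case (a), $0\le\omega_n\le\omega$ gives $u_i^{(n)}\le\operatorname{logit}p_i+\max\{0,\omega(y_i+\iota)\}$. Hence $r_i^{(n)}\le z_i+p_i+\tilde w_i^{(T)}$, and (6) again gives admissibility. The lemma follows from (6) and (7). ∎

**Lemma A.2 (Population statistics).** *At a state near an anchor, $r=r^{(n)}$ with $n\in\mathcal T$ satisfies $|\mathbb Er_i-\chi_i\pi_i|\prec\pi_i\varepsilon$ and*
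$$
\|(\mathbb EQ(r)-XE_*X)D^{-1}\|_1\prec S\varepsilon,\qquad\|(\mathbb E\,xr^\top-\Phi_*E_*X)D^{-1}\|_c\prec S\varepsilon .
$$

*Proof.* Put $\nu=r-Xz$. Lemma A.1 gives $\mathbb E|\nu_i|\prec\pi_i\varepsilon$. Next,
$$
Q(r)-Xzz^\top X=r\nu^\top+\nu z^\top X+\operatorname{diag}[r\odot(1-r)],
$$
whose $i$th column has $\ell_1$ norm at most $(\|r\|_1+1)|\nu_i|+\|\nu\|_1z_i$. For $j\ne i$, $w_j^{(n)}$ is independent of $z_i$. The expected norm is therefore $\prec\pi_iS\varepsilon$. Finally, column $i$ of $\mathbb E\,xr^\top-\Phi_*E_*X$ is $\mathbb E\,x\nu_i$, and $\mathbb E|v^\top x\,\nu_i|\prec\pi_iS\varepsilon$ for every unit $v$. ∎

## Appendix B: Learning proofs

Rescale time so that $\eta=1$. Put $C=D(I-D)$ and $g=C^{-1}\pi\in[1,2]^K$. Since $E_*=C+\pi\pi^\top$,
$$
E_*^{-1}=C^{-1}-\frac{gg^\top}{1+\pi^\top g},\qquad\|DE_*^{-1}\|_1\le4,\qquad\pi^\top E_*^{-1}\pi\le1. \tag{8}
$$

### B.1 Rarity compensation

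*Proof of Theorem 4.2.* **Population flow.** Take $X=I$ and
$$
\bar\Phi(t)=\Phi_*+e^{-t}(\Phi(0)-\Phi_*),\qquad\bar p(t)=\pi+e^{-\eta_0t}(p(0)-\pi).
$$
By (A3), these are anchors. Suppose (5) has held up to time $t$. With $N=\langle xr^\top\rangle-\Phi_*E$, Lemma A.2 gives
$$
\|ND^{-1}\|_c+\|(E-E_*)D^{-1}\|_1+\|(E_p-E_*)D^{-1}\|_1=O(\zeta). \tag{9}
$$
For the prior metric, the last term is bounded directly from $p_i=\pi_i(1+O(\zeta/S))$.

By (8) and a Neumann series, $\|DE_p^{-1}\|_1\le5$. Hence $\|EE_p^{-1}-I\|_1=O(\zeta)$. This norm bounds the spectral radius, which gives the moment comparison. Moreover, every $\Psi$ with $\|\Psi-\Phi_*\|_c\le3\sqrt{AL}$ satisfies
$$
(\langle xr^\top\rangle-\Psi E)E_p^{-1}=NE_p^{-1}-(\Psi-\Phi_*)EE_p^{-1}=-(\Psi-\Phi_*)+f,\qquad\|f\|_c\prec\zeta. \tag{10}
$$
Variation of constants gives $\|\Phi(t)-\bar\Phi(t)\|_c\le\int_0^te^{-(t-s)}\|f(s)\|_c\,ds\le d/2$. Likewise,
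$$
|p_i(t)-\bar p_i(t)|\prec(1-e^{-\eta_0t})\pi_i\varepsilon\le\bar p_i(t)\varepsilon .
$$
Both inequalities in (5) thus hold with a factor two to spare. By continuity they hold for all time, which proves (3).

**Sampling error.** Condition on the state at the start of a step, and assume it satisfies (5). Let $V$ be a function of one sample with $\|V\|\le b$ w.o.p., where $b\ge1$. We have $\mathbb Er_i^2\le2\pi_i$ and $B\pi_i\ge1$. Truncating $V$ and applying (4) with $t=L^2b\sqrt{B\pi_i}$ gives, w.o.p.,
$$
\|\langle r_iV\rangle-\mathbb Er_iV\|\prec\pi_ib/\sqrt{B\pi_i}. \tag{11}
$$
The same holds at every step in $\mathcal T$. In both cases of the theorem, $V=1$ gives $|\langle r_i\rangle-\pi_i|\prec\pi_i\varepsilon$. It remains to verify (10) throughout the step. The argument above and a union bound over steps then finish the proof.

**Case 1.** Column $i$ of $E$ is $\langle r_iV\rangle$ with $V=r+(1-r_i)e_i$, and $\|V\|\prec\sqrt S$. Its sampling error in $\ell_1$ is $\prec\pi_i\sqrt{KS/(B\pi_i)}\le\pi_iS\varepsilon$. The rolling metric obeys the same bound. Column $i$ of $N$ corresponds to $V=\xi-\Phi_*(r-z)-(1-r_i)\phi_i^*$, and $\|V\|\prec\sqrt M$ by Lemma A.1. Its Euclidean sampling error is also $\prec\pi_iS\varepsilon$. Thus (9) holds for the minibatch, and (10) follows.

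**Case 2.** Let $\Phi$ be the decoder at the start of the step, and $\Psi$ its value during the step. The velocity is
$$
(\langle xr^\top\rangle-\Phi E)E_p^{-1}-(\Psi-\Phi)EE_p^{-1}.
$$
Apply (11) to $V=x-\Phi r-(1-r_i)\phi_i$, for which $\|V\|\prec\sqrt M+S$. The first term differs from its population value by $\prec S\varepsilon$ in $\|\cdot\|_c$. Column $i$ of $E$ sums to $\prec S\pi_i$, so $\|EE_p^{-1}\|_1\prec S$. The step has length at most $\varepsilon$, and Grönwall's inequality gives $\|\Psi-\Phi\|_c\prec\varepsilon$. The second term is therefore $\prec S\varepsilon$, and (10) follows from its population version. ∎

### B.2 The sharp basin

*Proof of Theorem 4.3.* Moving along $\Gamma_i$ toward $\phi_i^*$ preserves the margin of an atom inside its ball. Since $S=K^{o(1)}$, we can choose $0<\delta\le\delta_0/2$ so that the bound in Proposition 4.1(1) is at most $\pi_i\varepsilon$. This proves the first claim. It also shows that $(\bar\Phi,\pi)$ is an anchor whenever $\bar\phi_i\in\Gamma_i$ for $\chi_i=1$ and $\bar\phi_i=\phi_i(0)$ for $\chi_i=0$.

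Now assume $\mu,\pi_{\max}\le K^{-\delta_0}$. If each column $\psi_j$ of $\Psi$ is zero or lies in $\Gamma_j$, then
$$
\|\Psi\pi\|^2\le AL\pi_{\max}S+\mu LS^2\prec K^{-2\delta}. \tag{12}
$$
For each flow, we argue up to the first time that (5) fails.

**Natural flow.** Use the anchors $\bar\phi_i(t)=\phi_i^*+e^{-\chi_it}\Delta_i(0)$. Put $Y=I-X$ and $m=\Delta X\pi$. Since $XE_*Y=X\pi\pi^\top Y$,
$$
\Phi_*E_*X-\Phi XE_*X=-\Delta XE_*+m\pi^\top Y+(\Phi_*Y\pi)\pi^\top X .
$$
Lemma A.2, (8), and (12) give
$$
\dot\Delta=-\Delta X+mq^\top+f,\qquad q=E_*^{-1}Y\pi,\qquad\|q\|_\infty\le4,\qquad\|f\|_c\prec K^{-\delta}.
$$
Consequently $\dot m=-(1-q^\top X\pi)m+fX\pi$. The off-diagonal entries of $E_*^{-1}$ are negative, so $q^\top X\pi\le0$. By (12),
$$
\|m(t)\|\le\|m(0)\|+S\sup\|f\|_c\prec K^{-\delta}.
$$
For $t\le K^{\delta/4}$, variation of constants gives $\|\Phi(t)-\bar\Phi(t)\|_c\prec K^{-3\delta/4}$. This is below $d/2$, so (5) does not fail on this interval.

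**Euclidean flow.** Take $X=I$ and $\bar\Phi(t)=\Phi_*+\Delta(0)e^{-tC}$. Lemma A.2 gives $\dot\Delta=-\Delta E_*+fD$ with $\|f\|_c\prec K^{-\delta}$. Write $\Delta=U+V$, where $\dot U=-UC+fD$ and $U(0)=\Delta(0)$. Then $\|U-\Delta(0)e^{-tC}\|_c\prec K^{-\delta}$, and (12) gives $\|U\pi\|\prec K^{-\delta}$. The remainder satisfies
$$
\dot V=-VE_*-U\pi\pi^\top=-VC-\Delta\pi\pi^\top .
$$
The first form gives
$$
V(t)\pi=-\int_0^tU(s)\pi\,\bigl[\pi^\top e^{-(t-s)E_*}\pi\bigr]\,ds .
$$
The bracket is nonnegative, and its integral is at most one by (8). Hence $\|\Delta\pi\|\prec K^{-\delta}$. The second form now gives $\|V\|_c\le2\sup\|\Delta\pi\|\prec K^{-\delta}$, so (5) never fails. Finally, $|e^{-\pi_i(1-\pi_i)t}-e^{-\pi_it}|\le\pi_i$ for all $t\ge0$. Both claims hold with $c=\delta/4$. ∎

## Appendix C: Exact inference

**Linearization.** With exact posterior moments, the factor multiplying $\eta E_p^{-1}$ in (2) is $\nabla_\Phi\mathbb E\log p_\Phi(x)$. At $\Phi_*$ it vanishes, and its derivative is $-\mathcal I$ by the information identity. This gives the stated linearization for both metrics. Jensen's inequality gives $0\preceq\mathcal I\preceq G$. The operator $G^{-1}\mathcal I$ is self-adjoint in the $G$ inner product, and its Rayleigh quotient at $ve_i^\top$ is $\lambda_i(v)$. Jensen's inequality over its spectrum gives the lower bound on the retained error.

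*Proof of Theorem 4.4.* **Part 1.** A subscript 1 denotes conditioning on $z_i=1$. We have $F_i=\mathbb E_1m_i$ and $\mathbb E[z_i\xi\mid x]=m_i\mathbb E_1[\xi\mid x]$. Hence
$$
M\lambda_i=\mathbb E_1\bigl[m_i\|\mathbb E_1[\xi\mid x]\|^2\bigr]=\mathbb E_1\bigl[m_i\|\xi\|^2\bigr]-\mathbb E_1\bigl[m_i\operatorname{Tr}\operatorname{Cov}_1(\xi\mid x)\bigr].
$$
Since $\operatorname{Var}_1m_i\le1/4$ and $\operatorname{Var}_1\|\xi\|^2=2M$, the first term is within $\sqrt{M/2}$ of $MF_i$.

Let $\operatorname{mmse}(s)$ be the minimum mean-square error in estimating $\Phi_*z$ from $\sqrt s\,\Phi_*z+\xi$, given $z_i=1$. The subtracted term lies between $0$ and $\operatorname{mmse}(1)$. The identity of Guo et al. (2005) states that the mutual information between $\Phi_*z$ and $x$, under the same conditioning, is $\frac12\int_0^1\operatorname{mmse}(s)\,ds$. This information is at most $H$, and $\operatorname{mmse}$ is nonincreasing. Thus $\operatorname{mmse}(1)\le2H$.

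**Part 2.** Put $a=\|\phi_i^*\|$. Conditioning additionally on all $z_j$ with $j\ne i$ can only increase $\mathcal I(ve_i^\top)$. The remaining problem has a single feature, so for $\theta\in[0,1]$,
$$
\lambda_i(v)\le\mathbb E\bigl[(v^\top\xi)^2\sigma(-\ell_i+a^2/2+\xi^\top\phi_i^*)\bigr]\le(1+a^2)\,e^{-\theta\ell_i+\theta(1+\theta)a^2/2}.
$$
Choosing $\theta=\min\{1,(1-\vartheta)/(2\vartheta)\}$ gives the bound.

If $\phi_i^*$ is orthogonal to the other atoms and $v=\phi_i^*/a$, the first inequality is an equality. Let $u_*=-\ell_i+(\theta+1/2)a^2$. Either $u_*=0$, or $\theta=1$ and $u_*<0$, so $\sigma(u_*)\ge e^{\theta u_*}/2$. Restricting the expectation to $v^\top\xi\in[\theta a+1,\theta a+2]$ gives $\lambda_i(v)\ge e^{-\gamma(\vartheta)\ell_i-O(1+a)}$.

**Part 3.** Since $\ell_i\le AL$, we can fix $\omega<1$ with $R_i^2\ge\delta_0L/2$ for all $i$. Let $r$ be the output of one inference step with gain $\omega$ at $(\Phi_*,\pi)$. Its logits are $-\ell_i+\omega(y_i+I_i(\pi))$. By (A2b) and (4), $I_i(\pi)=o(L)$ w.o.p. Proposition 4.1(1) and the Lipschitz bounds used in (7) give $\mathbb E|r_i-z_i|\prec\pi_iK^{-c}$. The posterior mean minimizes squared error, so
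$$
\pi_i(1-F_i)=\mathbb E(z_i-m_i)^2\le\mathbb E|r_i-z_i|=o(\pi_i).
$$
Part 1 now gives $\min_i\lambda_i\to1$. Finally, $E_*\succeq D/2$ implies
$$
\operatorname{Tr}\bigl[G^{-1}(G-\mathcal I)\bigr]\le2M\sum_i(1-\lambda_i)=o(MK).
$$
The $MK$ eigenvalues of $G^{-1}\mathcal I$ lie in $[0,1]$, so all but a vanishing fraction of them are $1-o(1)$. ∎
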